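\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\tz}{\tilde{\bm{\zeta}}}
\newcommand{\HR}{\Pi^{\mathrm{HR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Distributionally Robust Sequential Decision Making\\
under Limited Independence: A Sharp Threshold}
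\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Yu and Haskell showed that a distributionally robust Markov decision process (MDP) is solved by backward induction, provided that the uncertain parameters of all states are mutually independent. We determine how much of this independence is needed. We keep their state-wise ambiguity sets and admit every joint distribution that is $k$-wise independent across stages. Let $n$ be the number of states and let $\rho$ be the maximal correlation between a transition parameter and the transition it generates. We prove that the backward induction strategy remains optimal among all history dependent strategies, and remains part of a saddle point, up to a fraction $O(\sqrt{kn}\,\rho^{\lfloor k/2\rfloor})$ of the reward range. For every fixed $\rho\in(0,1)$, the resulting threshold $k=\log n/\log(1/\rho)$ is sharp, including its leading constant. Any constant factor above it, the error is polynomially small in $n$. Any constant factor below it, the backward induction strategy can lose almost the whole reward, and approximating the optimal value within an absolute constant is NP-hard. For discounted problems the threshold is the same, with $n$ replaced by the number of states times the effective horizon.
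\end{abstract}

\section{Introduction}

The rewards and transition probabilities of a Markov decision process are rarely known exactly. Robust MDPs \cite{Iyengar,NE,WKR} protect against the worst parameters in a given set. Distributionally robust MDPs \cite{XM} regard the parameters as random and protect against the worst distribution in an ambiguity set, which may be described by generalized moments \cite{YX} or by a statistical distance \cite{Yang}. Chen, Yu and Haskell \cite{CYH} unified these descriptions using a format due to Chen, Sim and Xiong \cite{CSX}. Their main theorem states that the \emph{$\cS$-robust strategy}, obtained by solving one convex problem per state, is distributionally robust and belongs to a saddle point.

The theorem, like its predecessors in \cite{XM,YX}, requires the joint distribution of the parameters to be a product over the states. Independence of so many random vectors is hard to justify and hard to test. Yet the known results on coupled parameters are mostly negative. For non-rectangular uncertainty sets, evaluating a strategy is NP-hard \cite{WKR}, optimizing over Markov strategies is NP-hard already with two transition kernels \cite{Li}, and the discounted threshold problem is undecidable \cite{SP}. Some structured couplings are tractable \cite{MMX,GG}, but only rectangular sets are compatible with exact dynamic programming in full generality \cite{GSW}.

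A standard way to interpolate between a product distribution and an arbitrary one is $k$-wise independence. Its effect has been studied for prophet inequalities and auctions \cite{CGLW,DKP,GW}. We are not aware of a corresponding result for distributionally robust MDPs. The closest work is in pseudorandomness, where bounded independence combined with noise is known to fool restricted tests \cite{HLV}. In particular, Forbes and Kelley \cite{FK} showed that logarithmic independence plus noise fools read-once branching programs, and Derksen, Ivanov, Lee and Viola \cite{DILV1,DILV2} showed how threshold tests detect limited independence through noise. We borrow this point of view. An MDP under a Markov strategy acts as a branching program that reads the parameters, and the randomness of its transitions supplies the noise.

Let $n$ be the number of states over all $T$ stages, let the total reward lie in $[0,R]$, and let $\rho\in[0,1]$ be the correlation coefficient of Definition~\ref{def:rho}. Our results are the following.
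\begin{enumerate}
\item We extend the main theorem of \cite{CYH} to all distributions that are $k$-wise independent across stages, with arbitrary dependence inside a stage (Theorem~\ref{thm:main}). Both of its conclusions hold up to an error
\[
R\min\bigl\{4\sqrt{mn}\,\rho^{m},\ n\sqrt T\rho^{k}\bigr\},\qquad m=\lfloor k/2\rfloor\ge1,
\]
and they hold exactly when $k\ge T-1$. The strategy and the cost of computing it do not change.
\item For every fixed $\rho\in(0,1)$ we locate the threshold at $k=\log n/\log(1/\rho)$. If $k$ is smaller by any constant factor, then the $\cS$-robust strategy can lose $(1-o(1))R$, and no polynomial-time algorithm achieves a small constant error unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:lower}).
\item For infinite horizon problems with discount factor $\gamma$, the order of independence that the $\cS$-robust strategy needs is $\log(|\cS|/(1-\gamma))/\log(1/\rho)$, again with a sharp constant (Theorems~\ref{thm:nonstat} and~\ref{thm:stat}).
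\end{enumerate}
The sharp constant depends on having $\sqrt n$ in the error bound. The argument of \cite{FK} loses a factor linear in the horizon. We avoid this loss by bounding a power of a random operator in a weighted Hilbert--Schmidt norm; Remark~\ref{rem:FK} gives the comparison.

Section~\ref{sec:prelim} sets up the model and bounds $\rho$ for common ambiguity sets. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat finite and infinite horizons, and Section~\ref{sec:conclusion} lists what remains open.

\medskip\noindent\textbf{Notations.}
Vectors and matrices are in boldface. The all-ones vector is $\bm e$, the unit vectors are $\bm e_s$, and $[N]=\{1,\dots,N\}$. The probability simplex on a finite set $\cA$ is $\mathcal P(\cA)$. A tilde marks a random parameter and a bar marks its mean. For a probability vector $\bm p$ we write $\Var_{\bm p}(\bm f)=\sum_s p(s)(f(s)-\bm p^\top\bm f)^2$. Logarithms are natural.

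\section{Preliminaries}\label{sec:prelim}

We describe the finite horizon model here. The changes needed for an infinite horizon are given in Section~\ref{sec:infinite}.

\subsection{Classical Markov Decision Processes}

There is a finite set $\cS$ of $n$ states, and state $s$ has a finite action set $\cA_s$. Action $a$ in state $s$ earns $r(s,a)$, and the next state is drawn from $\bm p_{sa}=(p(s'|s,a))_{s'}$. We collect the rewards and transition probabilities of $s$ in a vector $\bz_s$ and put $\bz=(\bz_s)_s$. As in \cite{XM,CYH}, time is part of the state.

\begin{assumption}\label{ass:layer}
The states are partitioned into stages $\cS_1=\{s_1\},\cS_2,\dots,\cS_T$, with $T\ge2$, and transitions from $\cS_t$ lead to $\cS_{t+1}$. States in $\cS_T$ are terminal and have no parameters and no reward. Rewards in stage $t<T$ lie in $[0,R_t]$, and $R=\sum_{t<T}R_t$.
\end{assumption}

We write $t(s)$ for the stage of $s$. A strategy $\bm\pi\in\HR$ chooses a randomized action as a function of the states and actions seen so far. It is \emph{Markov} if in each state $s$ it uses a fixed $\bm\pi_s\in\mathcal P(\cA_s)$. The expected total reward from $s_1$ under parameters $\bz$ is $u(\bm\pi,\bz)$.

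\subsection{Distributionally Robust Markov Decision Processes}

Now let the parameters be random with joint distribution $\PP$, and put
\[
w(\bm\pi,\PP)=\E_\PP[u(\bm\pi,\tz)].
\]
The marginal distribution of $\tz_s$ is only known to lie in a state-wise ambiguity set $\cF_s$.

\begin{assumption}\label{ass:mean}
For each nonterminal $s$, the set of means $\cZ_s=\{\E_\PP[\tz_s]\mid\PP\in\cF_s\}$ is nonempty, convex and compact.
\end{assumption}

This covers the format of \cite{CYH}. There, $\cF_s$ consists of the distributions of $\tz_s$ that can be coupled with a random scenario $\tilde\imath\in[N]$ so that, for all $i$ and $j$,
\begin{equation}\label{eq:format}
\begin{aligned}
&\PP[\tilde\imath=i]=\omega_i, &&\PP[\tz_s\in\mathcal D_i\mid\tilde\imath=i]=1,\\
&\E_\PP[\tz_s\mid\tilde\imath\in\mathcal N_j]=\bm\mu_j,\qquad&&\E_\PP[\bm g_{j\tilde\imath}(\tz_s)\mid\tilde\imath\in\mathcal N_j]\le\bm\nu_j
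\end{aligned}
\end{equation}
for some $\bm\omega\in\mathcal W$ and $(\bm\mu_j,\bm\nu_j)\in\mathcal U_j$. The $\mathcal N_j$ are finitely many nonempty subsets of $[N]$, and the $\bm g_{ji}$ are finite convex functions. The sets $\mathcal D_i$, $\mathcal U_j$ and $\mathcal W$ are convex and compact, and $\mathcal W$ consists of positive probability vectors. Such an $\cF_s$ is closed under mixtures, so $\cZ_s$ is convex. By Jensen's inequality, replacing each conditional distribution by the point mass at its mean preserves \eqref{eq:format}. Hence $\cZ_s$ is a continuous image of a compact finite-dimensional set, and Assumption~\ref{ass:mean} holds whenever \eqref{eq:format} is feasible.

The joint ambiguity set of \cite{CYH} is $\cF^\otimes=\{\bigotimes_s\PP_s\mid\PP_s\in\cF_s\}$. We enlarge it as follows.

\begin{definition}\label{def:k}
For an integer $k\ge1$, the set $\cF^k$ consists of all distributions of $\tz$ such that
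\begin{enumerate}
\item the marginal distribution of each $\tz_s$ belongs to $\cF_s$;
\item for every set $\mathcal I$ of at most $k$ states, the blocks $(\tz_s)_{s\in\mathcal I\cap\cS_t}$, $t=1,2,\dots$, are mutually independent.
\end{enumerate}
\end{definition}

Thus $\cF^1\supseteq\cF^2\supseteq\dots\supseteq\cF^\otimes$, and $\cF^1$ allows every dependence. The second condition holds if the parameters of any $k$ states are independent. It also holds if the parameter vectors of any $k$ stages are independent, however the states inside a stage are coupled.

Dependence among the parameters matters only to the extent that it shows in the transitions. The next quantity measures this extent.

\begin{definition}\label{def:rho}
The \emph{correlation coefficient} of $(\cF_s)_s$ is the least $\rho\ge0$ such that
\begin{equation}\label{eq:rho}
\E_\PP\Bigl[\bigl((\tilde{\bm p}_{sa}-\bar{\bm p}_{sa})^\top\bm f\bigr)^2\Bigr]\le\rho^2\Var_{\bar{\bm p}_{sa}}(\bm f)
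\end{equation}
for all nonterminal $s$, all $a\in\cA_s$, all $\PP\in\cF_s$ and all deterministic vectors $\bm f$, where $\bar{\bm p}_{sa}=\E_\PP[\tilde{\bm p}_{sa}]$.
\end{definition}

This is the worst-case Hirschfeld--Gebelein--R\'enyi maximal correlation between $\tilde{\bm p}_{sa}$ and a state drawn from it. By the law of total variance, the left side of \eqref{eq:rho} equals
\begin{equation}\label{eq:ltv}
\Var_{\bar{\bm p}_{sa}}(\bm f)-\E_\PP[\Var_{\tilde{\bm p}_{sa}}(\bm f)].
\end{equation}
So $\rho\le1$ always. The uncertainty in the rewards plays no part in $\rho$.

\subsection{Examples of the Correlation Coefficient}

The following bounds do not grow with the horizon. They are inherited by subsets of $\cF_s$, and hence by the hybrid ambiguity sets of \cite{CYH}.

\begin{example}[Support]
Let $\theta\in(0,1]$, and suppose that $\bm p_{sa}\ge(1-\theta)\bm p'_{sa}$ for any two points of the support set. Then $\tilde{\bm p}_{sa}=(1-\theta)\bar{\bm p}_{sa}+\theta\tilde{\bm q}$ for a random probability vector $\tilde{\bm q}$ with mean $\bar{\bm p}_{sa}$. Applying \eqref{eq:ltv} to $\tilde{\bm q}$ gives $\rho\le\theta$.
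\end{example}

\begin{example}[Generalized moments]
Let $\bm p^0_{sa}$ be a nominal distribution that is positive on the possible successors. Suppose that $\cF_s$ imposes $\bar{\bm p}_{sa}\ge\kappa\bm p^0_{sa}$, with $\kappa>0$, and
\[
\E_\PP\Bigl[\sum_{s'}\frac{(\tilde p(s'|s,a)-p^0(s'|s,a))^2}{p^0(s'|s,a)}\Bigr]\le\theta .
\]
Shift $\bm f$ so that $\bar{\bm p}_{sa}^\top\bm f=0$. The left side of \eqref{eq:rho} is at most $\E_\PP[((\tilde{\bm p}_{sa}-\bm p^0_{sa})^\top\bm f)^2]$, which by Cauchy--Schwarz is at most $\theta\sum_{s'}p^0(s'|s,a)f(s')^2$. Hence $\rho^2\le\theta/\kappa$.
\end{example}

\begin{example}[Wasserstein ambiguity set]
Let $\cF_s$ be a type-1 Wasserstein ball of radius $\theta$ around an empirical distribution, for a metric that dominates the maximum norm. Suppose that each pair $(s,a)$ has a fixed set of possible successors, and that every sample gives each of them probability at least $\kappa$, where $\theta<\kappa\le1/2$. The least entry $\tilde p_{\min}$ of $\tilde{\bm p}_{sa}$ on this set is a 1-Lipschitz function, so $\E_\PP[\tilde p_{\min}]\ge\kappa-\theta$. If $D$ is the range of $\bm f$ on the successors, then $\Var_{\tilde{\bm p}_{sa}}(\bm f)\ge\tilde p_{\min}D^2/2$ and $\Var_{\bar{\bm p}_{sa}}(\bm f)\le D^2/4$. By \eqref{eq:ltv}, $\rho^2\le1-2(\kappa-\theta)<1$.
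\end{example}

\section{Finite Horizon Case}\label{sec:finite}

Assumptions~\ref{ass:layer} and~\ref{ass:mean} are in force throughout this section. We first prove the guarantee for the $\cS$-robust strategy and then show that its threshold cannot be lowered.

\begin{definition}
A strategy $\bm\pi^*$ is \emph{$\varepsilon$-distributionally robust} with respect to a set $\cF$ of joint distributions if
\[
\inf_{\PP\in\cF}w(\bm\pi^*,\PP)\ge\sup_{\bm\pi\in\HR}\inf_{\PP\in\cF}w(\bm\pi,\PP)-\varepsilon .
\]
The supremum on the right is the \emph{optimal value} with respect to $\cF$.
\end{definition}

\begin{definition}[\cite{XM,CYH}]\label{def:Srobust}
The \emph{$\cS$-robust value} is $v(s)=0$ on $\cS_T$ and, going backward through the stages,
\begin{equation}\label{eq:bellman}
v(s)=\max_{\bm\pi_s\in\mathcal P(\cA_s)}\ \min_{\bz_s\in\cZ_s}\ \sum_{a\in\cA_s}\pi_s(a)\bigl(r(s,a)+\bm p_{sa}^\top\bm v\bigr).
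\end{equation}
An \emph{$\cS$-robust strategy} is a Markov strategy that attains the maximum in every nonterminal state.
\end{definition}

For the format \eqref{eq:format}, problem \eqref{eq:bellman} is the one-stage convex problem that is reformulated in \cite{CYH}. It depends on neither $k$ nor $\rho$.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $m=\lfloor k/2\rfloor$. Put $\varepsilon_k=0$ if $k\ge T-1$, and otherwise
\begin{equation}\label{eq:eps}
\varepsilon_k=R\min\bigl\{4\sqrt{mn}\,\rho^{m},\ n\sqrt T\rho^k\bigr\},
\end{equation}
where the first entry is omitted if $k=1$. Let $\bm\pi^*$ be an $\cS$-robust strategy. Then the following hold.
\begin{enumerate}
\item The strategy $\bm\pi^*$ is $\varepsilon_k$-distributionally robust with respect to $\cF^k$.
\item There is $\PP^*\in\cF^\otimes$ such that $(\bm\pi^*,\PP^*)$ is an $\varepsilon_k$-saddle point:
\[
\max_{\bm\pi\in\HR}w(\bm\pi,\PP^*)=w(\bm\pi^*,\PP^*)=v(s_1)\le\inf_{\PP\in\cF^k}w(\bm\pi^*,\PP)+\varepsilon_k .
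\]
\item Every Markov strategy $\bm\pi$ and every $\PP\in\cF^k$ satisfy
$\bigl|w(\bm\pi,\PP)-u(\bm\pi,\E_\PP[\tz])\bigr|\le\varepsilon_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Most of the work is in the third statement. We express the error through a random operator $\bm K$ (Step~1) and show that, for independent stages, $\bm K$ contracts certain vectors by $\rho$ in mean square (Step~2). This bounds the moments that $k$-wise independence determines (Step~3), and these moments control the error (Step~4). The first two statements then follow (Step~5).

Fix $\PP\in\cF^k$. Let $\PP^\circ$ be the distribution under which the stages are independent and each stage has the same distribution as under $\PP$. Write $\E$ and $\E^\circ$ for the two expectations. Call a random variable \emph{$k$-local} if it is a finite sum of bounded functions, each depending on the parameters of at most $k$ states. By Definition~\ref{def:k},
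\begin{equation}\label{eq:transfer}
\E[Y]=\E^\circ[Y]\qquad\text{for every $k$-local }Y.
\end{equation}
For any $\bm\pi\in\HR$, the function $u(\bm\pi,\cdot)$ is a linear combination of monomials that take at most one factor from each of the stages $1,\dots,T-1$. Therefore
\begin{equation}\label{eq:exact}
w(\bm\pi,\PP)=u(\bm\pi,\E[\tz])\qquad\text{for all $\bm\pi\in\HR$, if }k\ge T-1 .
\end{equation}
For product distributions this is \cite[Lemma~3.2]{XM}. In Steps~1--4 we fix a Markov strategy $\bm\pi$ and prove the two bounds in \eqref{eq:eps}.

\smallskip\noindent\emph{Step 1.}
Define a random matrix $\bm Q$ and a random vector $\bm h$ by
\[
Q(s,s')=\sum_a\pi_s(a)\tilde p(s'|s,a),\qquad h(s)=\sum_a\pi_s(a)\tilde r(s,a),
\]
with zeros for terminal $s$. Let $\bar{\bm Q}$ and $\bar{\bm h}$ be their means. The matrices $\bm Q$ and $\bar{\bm Q}$ are nilpotent, so we may put
\[
\bm\Delta=\bm Q-\bar{\bm Q},\quad \bm G=(\bm I-\bar{\bm Q})^{-1},\quad \bm K=\bm\Delta\bm G,\quad
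\bm V=(\bm I-\bm Q)^{-1}\bm h,\quad \bm V_0=\bm G\bar{\bm h}.
\]
Then $V(s_1)=u(\bm\pi,\tz)$ and $V_0(s_1)=u(\bm\pi,\E[\tz])$.

Let $X_1=s_1,X_2,\dots,X_T$ be a Markov chain with transition matrix $\bar{\bm Q}$, independent of the parameters. It visits $s$ with probability $d(s)=G(s_1,s)$, and $\sum_sd(s)=T$. If $d(s)>0=d(s')$, then $\bar Q(s,s')=0$, so $Q(s,s')=0$ almost surely. We may therefore delete the states with $d(s)=0$, which can only reduce $n$. On the remaining states we use the inner product
\[
\ip{\bm f}{\bm g}=\sum_sd(s)f(s)g(s)
\]
and its norm $\|\cdot\|$. The vectors $\bm b_s=\bm e_s/\sqrt{d(s)}$ form an orthonormal basis.

Define
\[
\bm\xi=\bm h-\bar{\bm h}+\bm\Delta\bm V_0,\qquad
\bm z=(\bm I-\bar{\bm Q})(\bm V-\bm V_0)=\bm V-(\bar{\bm h}+\bar{\bm Q}\bm V).
\]
Since $\bm V=\bm h+\bm Q\bm V$, we have $\bm z=\bm h-\bar{\bm h}+\bm\Delta\bm V$. Also $\bm V-\bm V_0=\bm G\bm z$, and the entries of both $\bm V$ and $\bar{\bm h}+\bar{\bm Q}\bm V$ lie in $[0,R]$. Hence
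\begin{equation}\label{eq:z}
\bm z=\bm\xi+\bm K\bm z,\qquad \ip{\bm e}{\bm z}=V(s_1)-V_0(s_1)\in[-R,R],\qquad |z(s)|\le R .
\end{equation}
Our task is to bound $|\E\ip{\bm e}{\bm z}|$.

\smallskip\noindent\emph{Step 2.}
Call a bounded random vector $\bm f$ \emph{admissible} if each $f(s)$ depends only on the parameters of stages $t\ge t(s)$, and $\E^\circ[f(s)f(s')]=0$ whenever $t(s)\ne t(s')$. We claim that if $\bm f$ is admissible, then so is $\bm K\bm f$, and
\begin{equation}\label{eq:contract}
\E^\circ\ip{\bm e}{\bm f}^2\le\E^\circ\|\bm f\|^2,\qquad
\E^\circ\|\bm K\bm f\|^2\le\rho^2\,\E^\circ\|\bm f\|^2 .
\end{equation}

For nonterminal $s$ write $\Var_s=\Var_{\bar Q(s,\cdot)}$, and put $\Var_s=0$ for terminal $s$. The square is convex and $\bm p\mapsto\Var_{\bm p}(\bm g)$ is concave. So averaging \eqref{eq:rho} over the actions gives, for deterministic $\bm g$,
\begin{equation}\label{eq:rhomixed}
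\E^\circ[(\bm\Delta\bm g)(s)^2]\le\rho^2\Var_s(\bm g).
\end{equation}
Now let $\bm g=\bm G\bm f$. The entry $(\bm K\bm f)(s)=(\bm\Delta\bm g)(s)$ involves $\bm g$ only on stage $t(s)+1$, where $\bm g$ depends only on the stages after $t(s)$. Condition on these stages. Under $\PP^\circ$, the entry $(\bm K\bm f)(s)$ then has mean zero, while every entry of $\bm K\bm f$ in a later stage is fixed. Thus $\bm K\bm f$ is admissible. The same conditioning and \eqref{eq:rhomixed} give
\begin{equation}\label{eq:Kf}
\E^\circ\|\bm K\bm f\|^2\le\rho^2\,\E^\circ\Bigl[\sum_sd(s)\Var_s(\bm g)\Bigr].
\end{equation}
Next fix the parameters. From $\bm f=\bm g-\bar{\bm Q}\bm g$ and $g(s_1)=\ip{\bm e}{\bm f}$ we get
\[
\sum_{t=1}^Tf(X_t)=\ip{\bm e}{\bm f}+\sum_{t=1}^{T-1}\bigl(g(X_{t+1})-(\bar{\bm Q}\bm g)(X_t)\bigr).
\]
The terms of the last sum are martingale differences for the chain. Averaging over the chain therefore gives
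\begin{equation}\label{eq:mart}
\E_X\Bigl[\Bigl(\sum_tf(X_t)\Bigr)^2\Bigr]=\ip{\bm e}{\bm f}^2+\sum_sd(s)\Var_s(\bm g).
\end{equation}
Apply $\E^\circ$. By admissibility the cross terms on the left vanish, which leaves $\E^\circ\|\bm f\|^2$. Together with \eqref{eq:Kf}, this proves \eqref{eq:contract}.

\smallskip\noindent\emph{Step 3.}
Each $\bm b_s$ is admissible, being deterministic and supported on one state. The vector $\bm\xi$ is admissible because $\xi(s)$ is a centered function of $\tz_s$. We also have
\begin{equation}\label{eq:xi}
\E^\circ\|\bm\xi\|^2\le R^2/4 .
\end{equation}
To see this, draw the parameters from $\PP^\circ$ and then a trajectory $(s_t)$ from $\bm Q$. Let $\mathcal H_t$ be generated by $s_1,\dots,s_t$ and the parameters of the stages before $t$. The parameters of stage $t$ are independent of $\mathcal H_t$, so $s_t$ equals $s\in\cS_t$ with probability $d(s)$. Put $D_t=h(s_t)+V_0(s_{t+1})-V_0(s_t)$. Given $\mathcal H_t$ and the parameters of stage $t$, the mean of $D_t$ is $\xi(s_t)$. Given $\mathcal H_t$ alone, it is zero. So the $D_t$ are martingale differences, and by Jensen's inequality their sum has variance at least $\E^\circ\|\bm\xi\|^2$. The sum equals $\sum_{t<T}h(s_t)-V_0(s_1)$ and lies in an interval of length $R$. This proves \eqref{eq:xi}.

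We now count the states involved in various moments. For $j\ge1$, the entry $(\bm K^j\bm b_{s'})(s)$ is a linear combination of products
\[
\Delta(s^1,\cdot)\cdots\Delta(s^j,\cdot),\qquad s^1=s,\quad t(s^1)<\dots<t(s^j),
\]
where $\Delta(s^i,\cdot)$ stands for one entry in row $s^i$. All these products contain the state $s$. Hence $\|\bm K^j\bm b_{s'}\|^2$ is $(2j-1)$-local, while $\ip{\bm e}{\bm K^j\bm b_{s'}}^2$ is $2j$-local. Put
\[
A=\Bigl(\sum_s\ip{\bm e}{\bm K^m\bm b_s}^2\Bigr)^{1/2},
\qquad\text{so that}\qquad|\ip{\bm e}{\bm K^m\bm f}|\le A\|\bm f\|\ \text{ for all }\bm f .
\]
By \eqref{eq:transfer} and repeated use of \eqref{eq:contract},
\begin{equation}\label{eq:mom1}
\E[A^2]\le n\rho^{2m},\qquad \E\|\bm K^j\bm b_s\|^2\le\rho^{2j}\quad(1\le j\le\lceil k/2\rceil).
\end{equation}

Likewise, each entry of $\bm K^j\bm\xi$ is a linear combination of products $\Delta(s^1,\cdot)\cdots\Delta(s^j,\cdot)\,\xi(s^{j+1})$ of $j+1$ centered factors from distinct stages. Thus
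\begin{equation}\label{eq:mom2}
\E\ip{\bm e}{\bm K^j\bm\xi}=0\qquad(0\le j<k).
\end{equation}
Two such products of different lengths are orthogonal under $\PP^\circ$, because the longer one uses a stage that the shorter one does not. Let $\bm y=\sum_{j=0}^{m-1}\bm K^j\bm\xi$. Both $\|\bm y\|^2$ and $\ip{\bm e}{\bm y}^2$ are $2m$-local. So orthogonality, \eqref{eq:contract}, \eqref{eq:xi} and $\rho\le1$ give
\begin{equation}\label{eq:mom3}
\E\|\bm y\|^2\le mR^2/4,\qquad\E\ip{\bm e}{\bm y}^2\le mR^2/4 .
\end{equation}

\smallskip\noindent\emph{Step 4.}
We begin with the second bound in \eqref{eq:eps}. Iterating $\bm z=\bm\xi+\bm K\bm z$ and using \eqref{eq:mom2}, we obtain $\E\ip{\bm e}{\bm z}=\E\ip{\bm e}{\bm K^k\bm z}$. Expand $\bm z=\sum_sz(s)\sqrt{d(s)}\,\bm b_s$. By \eqref{eq:z}, \eqref{eq:mom1} and Cauchy--Schwarz,
\[
|\E\ip{\bm e}{\bm z}|\le R\sum_s\sqrt{d(s)}\;\E\bigl[A\,\|\bm K^{k-m}\bm b_s\|\bigr]
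\le R\sqrt{nT}\cdot\sqrt n\,\rho^m\rho^{k-m}=Rn\sqrt T\rho^k .
\]

For the first bound, let $m\ge1$ and $\Lambda=n\rho^{2m}$. We have $\bm z=\bm y+\bm K^m\bm z$, and $\E\ip{\bm e}{\bm z}=\E\ip{\bm e}{\bm K^m\bm z}$ by \eqref{eq:mom2}. Consider the event
\[
B=\Bigl\{\sum_s\|\bm K^m\bm b_s\|^2>\tfrac14\Bigr\}.
\]
By \eqref{eq:mom1} and Markov's inequality, $\PP[B]\le4\Lambda$. The sum defining $B$ is the squared Hilbert--Schmidt norm of $\bm K^m$. Outside $B$, the operator norm of $\bm K^m$ is therefore at most $1/2$. This gives $\|\bm z\|\le2\|\bm y\|$, and so
\[
|\ip{\bm e}{\bm K^m\bm z}|\le2A\|\bm y\|\qquad\text{outside }B .
\]
On $B$ we use instead $|\ip{\bm e}{\bm K^m\bm z}|=|\ip{\bm e}{\bm z}-\ip{\bm e}{\bm y}|\le R+|\ip{\bm e}{\bm y}|$. Cauchy--Schwarz, \eqref{eq:mom1} and \eqref{eq:mom3} now yield
\[
|\E\ip{\bm e}{\bm z}|\le2\sqrt\Lambda\,\frac{R\sqrt m}{2}+\sqrt{\PP[B]}\Bigl(R+\frac{R\sqrt m}{2}\Bigr)
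\le2R(\sqrt m+1)\sqrt\Lambda\le4R\sqrt{mn}\,\rho^m .
\]
This proves the third statement.

\smallskip\noindent\emph{Step 5.}
This step follows \cite{XM,CYH}. The objective in \eqref{eq:bellman} is bilinear on convex compact sets. By the minimax theorem there is $\bz_s^*\in\cZ_s$ with
\[
v(s)=\max_a\bigl(r^*(s,a)+(\bm p^*_{sa})^\top\bm v\bigr).
\]
So $\bm v$ is the optimal value function of the classical MDP with parameters $\bz^*$. Choose $\PP_s^*\in\cF_s$ with mean $\bz_s^*$ and let $\PP^*=\bigotimes_s\PP_s^*$. Since $\PP^*\in\cF^{T-1}$, equation \eqref{eq:exact} gives $\max_{\bm\pi\in\HR}w(\bm\pi,\PP^*)=v(s_1)$.

Backward induction in \eqref{eq:bellman} shows that $u(\bm\pi^*,\bz)\ge v(s_1)$ whenever $\bz_s\in\cZ_s$ for all $s$. Taking $\bz=\bz^*$ gives $w(\bm\pi^*,\PP^*)=v(s_1)$. Taking $\bz=\E_\PP[\tz]$ and using the third statement gives $w(\bm\pi^*,\PP)\ge v(s_1)-\varepsilon_k$ for every $\PP\in\cF^k$. This is the second statement. Finally, $\PP^*\in\cF^k$, so the optimal value with respect to $\cF^k$ is at most $v(s_1)$, and the first statement follows.
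\end{proof}

For $k\ge T-1$ we recover the finite horizon theorem of \cite{CYH}, over a larger ambiguity set. In that case \eqref{eq:exact} lets ties in \eqref{eq:bellman} be broken in a history dependent way, as they may be in \cite{CYH}. For smaller $k$, it is convenient to put
\[
k_c(n)=\Bigl\lceil\frac{c\log n}{\log(1/\rho)}\Bigr\rceil\qquad(c>0,\ 0<\rho<1).
\]

\begin{corollary}\label{cor:above}
Fix $\rho\in(0,1)$ and $c>1$, and let $k\ge k_c(n)$. Then every $\cS$-robust strategy is $\varepsilon$-distributionally robust with respect to $\cF^k$, and $v(s_1)$ is within $\varepsilon$ of the optimal value, where
$\varepsilon=O\bigl(R\sqrt{\log n}\;n^{-(c-1)/2}\bigr)$.
\end{corollary}

\begin{proof}
We have $\PP^*\in\cF^k\subseteq\cF^{k_c(n)}$. Apply the second statement of Theorem~\ref{thm:main} at order $k_c(n)$, for which $\rho^m\le\rho^{-1/2}n^{-c/2}$.
\end{proof}

\begin{remark}\label{rem:FK}
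Expanding the value in powers of $\bm\Delta\bm G$ is a known device \cite{MSST}, and so is the variance identity \eqref{eq:mart} \cite{Sobel,AMK}. The use of $2m$-wise independence to compute second moments of degree-$m$ terms comes from \cite{HLV,FK}. For a branching program of length $T$ and width $W$, with noise corresponding to $\rho=1/2$, \cite[Lemma~6.3]{FK} gives error $TW2^{-m/2}$. That lemma also allows the noise positions to be pseudorandom, which we do not consider. Theorem~\ref{thm:main} gives $O(\sqrt{mTW}\,2^{-m})$. The proof in \cite{FK} applies the triangle inequality over the stages, so it retains the factor $T$ even for fully independent noise. On the instances below, it would require about twice the threshold order of independence.
\end{remark}

\begin{remark}\label{rem:parity}
The exponent $k$ in \eqref{eq:eps} is optimal, and the error does not vanish at $k=T-2$. Let $x_1,\dots,x_{k+1}$ be uniform signs conditioned on having product $-1$; any $k$ of them are independent. In stage $t\le k$, let the process observe a sign with mean $\rho x_t$ and store the product $y$ of its observations. Let stage $k+1$ pay $(1+yx_{k+1})/2$. This instance has $2k+2$ states and correlation coefficient $\rho$. Its expected reward is $(1-\rho^k)/2$, whereas $v(s_1)=1/2$. In particular, for $\rho=1$ the error can be a constant even at $k=T-2$.
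\end{remark}

We turn to the converse of Corollary~\ref{cor:above}. A \emph{sign chain} is a layered MDP with one action per state, in which every state $s$ outside the last stage has two labeled successors $s^+$ and $s^-$, possibly equal. The parameter of $s$ is given by a sign $x_s$, and the process moves to $s^\pm$ with probability $(1\pm\rho x_s)/2$. We call the label of the move the \emph{observed sign}. Each $\cF_s$ contains only the distribution under which $x_s$ is uniform. This is a two-scenario instance of \eqref{eq:format}, and \eqref{eq:rho} holds with equality.

The next lemma builds a sign chain whose outcome is decided by dependence of high order. Its threshold test exploits the same effect as \cite[Theorem~11]{DILV2}, which has advantage $(\Omega(\rho^2/\log(1/\rho)))^{k/2}$. Applying the test to long parities is what gives the exact constant for every $\rho$. We use the following standard fact \cite{ABI}. If $L=2^\nu-1\ge2J+1$, then there is a distribution on $\{\pm1\}^L$ under which any $2J$ coordinates are independent and uniform, and under which the all-ones vector has probability at least $(L+1)^{-J}$. One takes the uniform distribution on the dual of the binary BCH code of designed distance $2J+1$, a linear space of dimension at most $\nu J$.

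\begin{lemma}\label{lem:switch}
Fix $\rho\in(0,1)$ and an integer $J\ge1$. For every large integer $\ell$ there is a sign chain with
$n_\ell\le\ell^{O(1)}\rho^{-(2J+4)\ell}$
states, whose last stage consists of two states called \emph{alarm} and \emph{quiet}, and there are two distributions $\PP^{\rm off}$ and $\PP^{\rm on}$ of its signs, with the following properties.
\begin{enumerate}
\item Under both distributions, the states of a stage share one sign, and the signs of any $2J\ell$ stages are independent and uniform. Under $\PP^{\rm off}$ all stages are independent.
\item The alarm state is reached with probability at most $\eta_\ell$ under $\PP^{\rm off}$ and at least $1-\eta_\ell$ under $\PP^{\rm on}$, where $\eta_\ell\to0$ as $\ell\to\infty$.
\end{enumerate}
For rational $\rho$ the chain can be constructed in time $2^{O(\ell)}$.
\end{lemma}

\begin{proof}
Put $\tau=\rho^\ell$. Let $L$ be the least number of the form $2^\nu-1$ with $L\ge\ell^2\tau^{-2}$, and let $M=\ell(L+1)^J$. The chain runs for $M$ rounds, each made of $L$ groups of $\ell$ stages. The \emph{outcome} of a group is the product of its $\ell$ observed signs. A round \emph{fires} if its $L$ outcomes sum to at least $\tau L/2$. The chain ends in the alarm state exactly when some round has fired.

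A state must record the partial product in the current group, the partial sum in the current round, and whether a round has fired. So $4(2L+1)$ states per stage suffice, and $n_\ell=O(\ell^2L^{J+2})$. Since $L\le2\ell^2\tau^{-2}+1$, the bounds on the size and the construction time follow.

Under $\PP^{\rm off}$ the signs of the stages are independent and uniform. Then so are the outcomes. By Hoeffding's inequality, a given round fires with probability at most $e^{-\tau^2L/8}\le e^{-\ell^2/8}$.

To define $\PP^{\rm on}$, draw for each round, independently, a vector $(\sigma_1,\dots,\sigma_L)$ from the distribution quoted above. Given these vectors, draw the signs of the groups independently, those of group $i$ being uniform subject to having product $\sigma_i$. A set of $2J\ell$ stages contains at most $2J$ complete groups. The $\sigma_i$ of these groups are independent and uniform, and hence so are all their signs. The signs taken from an incomplete group are uniform whatever its $\sigma_i$ is. This proves the first property.

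Given the parameters, the observed signs are independent, and the outcome of group $i$ has mean $\tau\sigma_i$. By Hoeffding's inequality, a round whose $\sigma_i$ all equal $1$ fails to fire with probability at most $e^{-\ell^2/8}$. The probability that there is no such round is at most $(1-(L+1)^{-J})^M\le e^{-\ell}$. So the second property holds with $\eta_\ell=Me^{-\ell^2/8}+e^{-\ell}$, which tends to zero because $\log M=O(\ell)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\varepsilon_0>0$ for which the following holds. Fix $\rho,c\in(0,1)$. Consider instances with $R=1$, correlation coefficient $\rho$ and at most two actions per state, in which each $\cF_s$ consists of one distribution with at most two atoms. Let $k=k_c(n)$.
\begin{enumerate}
\item For every $\varepsilon\in(0,1/2)$ there are such instances, with $n$ arbitrarily large, whose unique $\cS$-robust strategy $\bm\pi^*$ satisfies
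\[
\inf_{\PP\in\cF^k}w(\bm\pi^*,\PP)\le\varepsilon,\qquad\text{although}\qquad
\sup_{\bm\pi\in\HR}\inf_{\PP\in\cF^k}w(\bm\pi,\PP)\ge1-\varepsilon .
\]
\item If $\rho$ is rational, it is NP-hard to approximate the optimal value with respect to $\cF^k$ within $\varepsilon_0$. It is also NP-hard to compute the first randomized action of an $\varepsilon_0$-distributionally robust strategy.
\end{enumerate}
Both statements remain true for every smaller $k\ge1$, and also if $\cF^k$ is restricted to distributions under which any $k$ entire stages are independent.
\end{theorem}

\begin{proof}
Choose $J$ with $c(J+2)<J$, and call the chain of Lemma~\ref{lem:switch} a \emph{switch}. If an instance has $n\le4qn_\ell$ states for some integer $q\ge1$, then
\[
\frac{c\log n}{\log(1/\rho)}\le c(2J+4)\ell+O(\log\ell+\log q).
\]
Hence there is a constant $C$, depending only on $\rho$ and $c$, such that
\begin{equation}\label{eq:order}
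k_c(n)\le2J\ell\qquad\text{whenever } n\le4qn_\ell\ \text{ and }\ \ell\ge C\log(q+1).
\end{equation}
In both constructions, $s_1$ is the only state with a choice, and rewards are paid only in stage $T-1$. The \emph{safe} action at $s_1$ starts a deterministic path that ends in a known reward $r_0$. The other action is called \emph{risky}.

\smallskip\noindent\emph{First statement.}
Let $r_0=1-\varepsilon$. The risky action enters a switch whose quiet state pays $1$ and whose alarm state pays $0$. Then $n\le2n_\ell+2$, so \eqref{eq:order} applies with $q=1$. Take $\ell$ so large that also $\eta_\ell<\varepsilon$. By \eqref{eq:exact}, the reward of the risky action at the mean parameters equals its expected reward under $\PP^{\rm off}$. This is at least $1-\eta_\ell>r_0$, so the $\cS$-robust strategy is to take the risky action. Under $\PP^{\rm on}\in\cF^k$ it earns at most $\eta_\ell$. The safe action always earns $1-\varepsilon$.

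\smallskip\noindent\emph{Second statement.}
For a graph, possibly with parallel edges, let $\mu$ be the largest fraction of its edges in a cut. There are rational constants $0<\alpha<\beta<1$ for which it is NP-hard to distinguish $\mu\ge\beta$ from $\mu\le\alpha$ \cite{Hastad}. Put
\[
\delta=(\beta-\alpha)/8,\qquad r_0=(2-\alpha-\beta)/4,\qquad\varepsilon_0=\delta/3 .
\]
Take a graph without isolated vertices, orient its edges arbitrarily, and let $\cE$ be its edge set. Each vertex $i$ becomes a state in stage $T-1$, whose reward $\tilde r_i$ is uniform on $\{0,1\}$. Each edge $(i,j)$ gets its own switch, with alarm state $i$ and quiet state $j$. The risky action enters the switch of a uniformly random edge.

This instance has $n\le4|\cE|n_\ell$ states. Choose $\ell=O(\log(|\cE|+1))$ large enough that $\eta_\ell\le\delta$ and that \eqref{eq:order} applies with $q=|\cE|$. The construction then takes polynomial time. Let $W$ be the infimum over $\cF^k$ of the expected reward of the risky action. We claim that
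\begin{equation}\label{eq:W}
\frac{1-\mu}{2}\le W\le\frac{1-\mu}{2}+\delta .
\end{equation}

For every realization of the parameters, the risky action earns at least
\begin{equation}\label{eq:cut}
\frac1{|\cE|}\sum_{(i,j)\in\cE}\min\{r_i,r_j\}
=\frac1{|\cE|}\sum_{(i,j)\in\cE}\frac{r_i+r_j-|r_i-r_j|}{2}.
\end{equation}
The edges with $r_i\ne r_j$ form a cut, and each $\tilde r_i$ has mean $1/2$. This gives the lower bound in \eqref{eq:W}, for every distribution in $\cF^1$.

For the upper bound, let $(\tilde r_i)_i$ be the indicator of one side of a maximum cut, the side being chosen by a fair coin. Given the rewards, draw the signs of the switches independently. Use $\PP^{\rm on}$ for the edge $(i,j)$ if $r_i<r_j$, and $\PP^{\rm off}$ otherwise. Given the rewards, the signs of all switches in any $2J\ell$ stages are independent and uniform, whichever distributions were used. So any $2J\ell$ entire stages are independent, even if stage $T-1$ is one of them, and by \eqref{eq:order} this distribution lies in $\cF^k$. Each switch leads to an endpoint of least reward with probability at least $1-\eta_\ell$, and \eqref{eq:cut} has mean $(1-\mu)/2$. This proves \eqref{eq:W}.

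By \eqref{eq:W}, we have $W\le r_0-\delta$ if $\mu\ge\beta$, and $W\ge r_0+2\delta$ if $\mu\le\alpha$. A strategy that takes the risky action with probability $\lambda$ has worst-case value $\lambda W+(1-\lambda)r_0$. So the optimal value is $r_0$ in the first case and at least $r_0+2\delta$ in the second. Moreover, an $\varepsilon_0$-distributionally robust strategy has $\lambda\le1/3$ in the first case and $\lambda\ge5/6$ in the second. Either output therefore distinguishes the two cases.

\smallskip
Finally, all lower bounds on rewards used above hold throughout $\cF^1$, and under each adversarial distribution that we constructed, any $k_c(n)$ entire stages are independent. This proves the last assertion of the theorem.
\end{proof}

\section{Infinite Horizon Case}\label{sec:infinite}

We now drop Assumption~\ref{ass:layer}, so that states may be revisited, and keep Assumption~\ref{ass:mean} for every state. Rewards lie in $[0,r_{\max}]$, and the reward at time $t$ is weighted by $\gamma^{t-1}$, where $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $R=Hr_{\max}$. As in \cite{XM,CYH}, state $s$ has a parameter $\tz_{s,t}$ for each time $t$, and we consider a non-stationary and a stationary model. The functions $u$ and $w$ now denote discounted rewards from the initial state $s_1$.

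\begin{definition}
The $\cS$-robust value is the solution of
\begin{equation}\label{eq:bellmaninf}
v(s)=\max_{\bm\pi_s\in\mathcal P(\cA_s)}\ \min_{\bz_s\in\cZ_s}\ \sum_a\pi_s(a)\bigl(r(s,a)+\gamma\bm p_{sa}^\top\bm v\bigr)\qquad(s\in\cS).
\end{equation}
An $\cS$-robust strategy uses one fixed maximizer $\bm\pi_s$ at every visit to $s$.
\end{definition}

The right side of \eqref{eq:bellmaninf} is a $\gamma$-contraction in the maximum norm, so the solution exists and is unique.

\subsection{Non-Stationary Model}

Let $\cF^k_{\rm ns}$ be the set given by Definition~\ref{def:k} when the pairs $(s,t)$ are taken as states, with $(s,t)$ in stage $t$ and with state-wise ambiguity set $\cF_s$.

\begin{theorem}\label{thm:nonstat}
Let $k\ge2$, $m=\lfloor k/2\rfloor$, and
\[
\varepsilon_k^\infty=R\inf_{T\ge2}\Bigl(\gamma^{T-1}+\min\bigl\{4\sqrt{m|\cS|T}\,\rho^m,\ |\cS|T^{3/2}\rho^k\bigr\}\Bigr),
\]
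where $T$ ranges over the integers. There are $\PP_s^*\in\cF_s$ such that $\PP^*=\bigotimes_{s,t}\PP_s^*$ and every $\cS$-robust strategy $\bm\pi^*$ satisfy
\[
\max_{\bm\pi\in\HR}w(\bm\pi,\PP^*)=w(\bm\pi^*,\PP^*)=v(s_1)\le\inf_{\PP\in\cF^k_{\rm ns}}w(\bm\pi^*,\PP)+\varepsilon_k^\infty .
\]
In particular, $\bm\pi^*$ is $\varepsilon_k^\infty$-distributionally robust with respect to $\cF^k_{\rm ns}$. For fixed $\rho\in(0,1)$ and $c>1$, the choice $k=k_c(|\cS|H)$ gives
$\varepsilon_k^\infty\le R\,(|\cS|H)^{-(c-1)/2+o(1)}$ as $|\cS|H\to\infty$.
\end{theorem}

\begin{proof}
Choose $\bz_s^*$ and $\PP_s^*$ as in Step~5 above, using \eqref{eq:bellmaninf}. Applying \eqref{eq:exact} to finite truncations and passing to the limit gives $w(\bm\pi,\PP^*)=u(\bm\pi,\bz^*)$ for every $\bm\pi\in\HR$. Hence $\max_{\bm\pi}w(\bm\pi,\PP^*)=v(s_1)$. Iterating \eqref{eq:bellmaninf} shows that $u(\bm\pi^*,\bz)\ge v(s_1)$ for all time-varying parameters with $\bz_{s,t}\in\cZ_s$. This gives the two equalities.

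Fix $\PP\in\cF^k_{\rm ns}$ and $T\ge2$. Let $u_T$ count only the discounted rewards at times $1,\dots,T-1$, so that $0\le u-u_T\le R\gamma^{T-1}$. The truncated problem satisfies Assumption~\ref{ass:layer}, with at most $|\cS|T$ states and reward range at most $R$, and $\bm\pi^*$ is a Markov strategy in it. Let $\varepsilon_k$ be the error that Theorem~\ref{thm:main} assigns to this problem. Its third statement gives
\[
w(\bm\pi^*,\PP)\ge\E_\PP[u_T(\bm\pi^*,\tz)]\ge u_T(\bm\pi^*,\E_\PP[\tz])-\varepsilon_k\ge v(s_1)-R\gamma^{T-1}-\varepsilon_k .
\]
Optimizing over $T$ proves the inequality. Distributional robustness follows because $\PP^*\in\cF^k_{\rm ns}$. For the last claim take $T=1+\lceil cH\log(|\cS|H)\rceil$. Then $\gamma^{T-1}\le(|\cS|H)^{-c}$, and $\rho^m\le\rho^{-1/2}(|\cS|H)^{-c/2}$.
\end{proof}

\subsection{Stationary Model}

Let $\cF^k_{\rm st}$ consist of the members of $\cF^k_{\rm ns}$ under which the marginal distribution of $\tz_{s,t}$ does not depend on $t$. This restriction does not lower the threshold.

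\begin{theorem}\label{thm:stat}
Theorem~\ref{thm:nonstat} holds with $\cF^k_{\rm st}$ in place of $\cF^k_{\rm ns}$. Conversely, fix $\rho,c\in(0,1)$ and $\varepsilon\in(0,1/2)$. There are instances with correlation coefficient $\rho$ and arbitrarily large $H$ such that, for $k=k_c(|\cS|H)$, the unique $\cS$-robust strategy earns at most $\varepsilon R$ under some $\PP\in\cF^k_{\rm st}$, while another strategy earns $(1-\varepsilon)R$ under all parameters.
\end{theorem}

\begin{proof}
The first assertion holds because $\PP^*\in\cF^k_{\rm st}\subseteq\cF^k_{\rm ns}$.

For the converse, choose $J$ with $c(J+3)<J$, and take $L$ and $M$ from the proof of Lemma~\ref{lem:switch}. Let $r_{\max}=1$ and $H=\ell^2ML$, so that $R=H$. The initial state pays $1-\varepsilon$. Its safe action leads to an absorbing state that pays $1-\varepsilon$ per step. Its risky action starts the rounds of the switch, which are repeated on one set of states until a round fires. These states pay $1$, and firing leads to an absorbing state that pays $0$.

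A state records the position in the round, the partial product and the partial sum. So $|\cS|=O(\ell L^2)$ and $|\cS|H\le\ell^{O(1)}\rho^{-(2J+6)\ell}$. Hence $k_c(|\cS|H)\le2J\ell$ for large $\ell$.

At the mean parameters the observed signs are independent and uniform. The first $\ell^2M$ rounds last $\ell H$ steps, and the probability that one of them fires is at most $\ell^2Me^{-\ell^2/8}=o(1)$. Since $\gamma^{\ell H}\le e^{-\ell}$, the risky action earns $(1-o(1))R$. For large $\ell$ it is therefore the unique $\cS$-robust choice.

Now let all states share one sign at each time. From time $2$ on, draw these signs round by round as under $\PP^{\rm on}$, and let the sign at time $1$ be uniform and independent of the rest. This distribution lies in $\cF^k_{\rm st}$. With probability at least $1-\eta_\ell$, one of the first $M$ rounds fires, and these rounds last $H/\ell$ steps. So the risky action earns at most $1+H/\ell+\eta_\ell H=o(R)$.
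\end{proof}

\section{Conclusion}\label{sec:conclusion}

The backward induction of Chen, Yu and Haskell needs far less independence than a product distribution provides. For a fixed correlation coefficient $\rho\in(0,1)$, independence across stages of order $\log n/\log(1/\rho)$ separates two regimes. Above it, their strategy is distributionally robust up to a vanishing error. Below it, the strategy can fail almost completely, and the problem is NP-hard to approximate. Remark~\ref{rem:parity} shows that an error term in the saddle point statement is unavoidable.

Three questions remain open. We have not examined the critical case $c=1$. We do not know whether the two bounds in \eqref{eq:eps} can be replaced by a single bound of order about $Rn\rho^k$. Finally, Theorem~\ref{thm:main} applies when the parameters of any $k$ states are mutually independent, but our lower bounds couple the states within a stage, so the threshold for that smaller class may be lower.

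\end{document}
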